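# Non-Monotonicity of Entropy for a Markov Random Subfield

Claude

*Autonomous unpublished manuscript*

**Abstract—** The entropy of a positively correlated Markov random field decreases when its couplings are strengthened. We ask whether subfields inherit this property, and settle the question for the ferromagnetic Potts model with $q$ colors. For every $q\ge3$ they do not: on suitable graphs, the entropy of a subfield rises and falls by any prescribed amounts as the temperature is lowered. The mutual information between one site and a set of other sites can follow any prescribed finite sequence in $[0,\log q]$, so it can drop from nearly complete to nearly zero. There are bounded-degree graphs on which the free Potts state loses and regains extremality any prescribed number of times, so reconstruction has no threshold. In the positive direction, strengthening the couplings multiplies the entropy of a subfield by at most $\lceil\log_2q\rceil$. Hence subfield entropy is monotone on all graphs exactly when $q=2$. The counterexamples start from a six-site field with a negative average posterior covariance. We amplify this covariance with hyperedges, and then simulate the hyperedges by ordinary edges.

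## I. Introduction

The Potts model is the standard Markov random field (MRF) for images with $q$ colors. On a finite graph $G=(V,E)$ with couplings $\theta_{ij}\ge0$, an image $x\in[q]^V$ has probability
$$p(x;\theta)=\exp\Big\{\sum_{\{i,j\}\in E}\theta_{ij}\mathbf 1[x_i=x_j]-\Phi_q(\theta)\Big\}.$$
The case $q=2$ is the Ising model. For every $q$ the field is *positively correlated*, meaning that its edge statistics have nonnegative covariances.

Reyes and Neuhoff [1] showed that the entropy of a positively correlated field decreases in each coupling. They also bounded the entropy of a subfield $X_U$ by its value after all edges not contained in $U$ are deleted. Both statements are special cases of one natural principle: *stronger couplings make every part of the field more predictable*. The same authors later studied monotonicity on Ising trees [2]. The principle bears on cutset coding, whose two stages have ideal rates $H(X_U)$ and $H(X_{V\setminus U}\mid X_U)$ [3].

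There is good evidence for the principle. On a tree, weakening an edge is the same as adding an independent random shift, modulo $q$, to the colors on one side of it. This raises $H(X_U)$ and lowers the information $I(X_a;X_B)$ that a set $B$ carries about a site $a$. It is why reconstruction on a tree has a threshold, whose location has been studied extensively [4], [5], [6]. On an arbitrary graph, the random-cluster representation shows that correlations and phase coexistence are monotone [7]. The reentrant transition of Schonmann and Tanaka [8] requires an external field.

We show that the principle is false for every $q\ge3$, even with equal couplings and no external field. For conditional entropy it fails by the largest possible amount, and the failure persists in infinite volume. To our knowledge these are the first such examples for ferromagnetic Potts models.

The mechanism is that observations can frustrate a ferromagnet. When three observed sites have three different colors, a chain of hidden sites can transmit a negative influence. The effect is small, but it survives averaging over the observations. It is then raised to the $N$th power by interactions that reward the simultaneous agreement of $N$ copies.

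Three ingredients are borrowed. Simulating such interactions by a first-order phase transition is an idea of Goldberg and Jerrum [9]. Passing from a hypergraph counterexample to a graph is also the plan of the disproof of the bunkbed conjecture [10]. Our upper bound uses the positive dependence of two-valued projections of the Potts model, studied by Häggström [11].

Section II gives background and Section III states the results. Section IV constructs the basic counterexample. Section V amplifies it and transfers it to graphs. Section VI proves the upper bound, and Section VII works out the six-site field for $q=3$.

## II. Background

Logarithms are natural unless a base is shown, and $\preceq$ is the componentwise order.

A Potts field can be generated by drawing an edge set $\omega$ from the random-cluster measure and giving each component of $\omega$ an independent uniform color. The law of $\omega$ is positively associated and stochastically increasing in $\theta$ [7, Chs. 1, 3]. In particular, $P(X_i=X_j)\ge1/q$. Given $\omega$, two edge statistics are either independent or identical, and their conditional means increase with $\omega$. This proves positive correlation. Thus all first and second derivatives of $\Phi_q$ are nonnegative on $\theta\succeq0$.

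For $e\subset V$ with $|e|\ge2$, let $\delta_e(x)$ indicate that $x$ is constant on $e$. A *hyperedge field* has distribution
$$p(x)\propto\prod_e\big(1+w_e\delta_e(x)\big),\qquad w_e\ge0 .$$
A Potts field is the case in which only pairs have nonzero weight, with $w_{ij}=e^{\theta_{ij}}-1$. All these fields are strictly positive and invariant under permutations of the colors. Therefore, when fields are *glued* at a single common site, each keeps its own distribution, and they are conditionally independent given that site.

Let $Z$ be uniform on $[q]$, let $Y$ be an observation, and put $m(c)=P(Z=c\mid Y)$. The $\chi^2$-information is
$$\eta(Z;Y)=q\,\mathbb E\sum_c\big(m(c)-1/q\big)^2\in[0,q-1].$$
It obeys the data processing inequality in both arguments. The bound $D\le\chi^2$ and Pinsker's inequality give $I\le\eta\le qI$. Hence, if $Y_1,\dots,Y_M$ are conditionally independent given $Z$,
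$$I(Z;Y_1,\dots,Y_M)\le\sum_iI(Z;Y_i),\qquad \eta(Z;Y_1,\dots,Y_M)\le q\sum_i\eta(Z;Y_i).\tag{1}$$

A channel $W$ from $[q]$ to a finite set is *symmetric* if the color permutations $\pi$ act on its outputs and $W(\pi y\mid\pi c)=W(y\mid c)$. Write $\eta(W)$ for its $\chi^2$-information under a uniform input. By symmetry, for $c\ne c'$,
$$q^2\,\mathbb E\,m(c)^2=1+\eta(W),\qquad q^2\,\mathbb E\,m(c)m(c')=1-\frac{\eta(W)}{q-1}.\tag{2}$$
The Bhattacharyya coefficient of two distinct inputs is therefore
$$1-\tfrac q2\mathbb E\big(\sqrt{m(c)}-\sqrt{m(c')}\big)^2\le1-\tfrac q4\mathbb E\big(m(c)-m(c')\big)^2\le1-\frac{\eta(W)}{2q}.$$
By the union bound, $Z$ can be estimated from $M$ independent uses of $W$ with error probability at most
$$q\exp\{-M\eta(W)/2q\}.\tag{3}$$

## III. Setup and Statement of Main Results

A Potts field is *homogeneous* if every coupling equals the inverse temperature $\beta$. In the first three theorems we fix $q\ge3$, an integer $k\ge2$, a tolerance $\varepsilon>0$, and a nonempty open interval $\mathcal J\subset(0,\infty)$. The graphs are simple and connected, and the fields are homogeneous.

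**Theorem 3.1 (Entropy):** For any real numbers $d_1,\dots,d_{k-1}$, there are a finite graph, a set of sites $U$, and $\beta_1<\dots<\beta_k$ in $\mathcal J$ such that
$$\big|H(X_U;\beta_{j+1})-H(X_U;\beta_j)-d_j\big|<\varepsilon\quad\text{for all }j<k.$$

**Theorem 3.2 (Information):** For any $I_1,\dots,I_k\in[0,\log q]$, there are a finite graph, a site $a$, a set $B\not\ni a$, and $\beta_1<\dots<\beta_k$ in $\mathcal J$ such that
$$\big|I(X_a;X_B;\beta_j)-I_j\big|<\varepsilon\quad\text{for all }j.$$

In particular, cooling can take $H(X_a\mid X_B)$ from below $\varepsilon$ to above $\log q-\varepsilon$.

On an infinite graph, the *free state* is the limit of the Potts fields on finite induced subgraphs that exhaust the graph. It is an extremal Gibbs measure if and only if its tail $\sigma$-field is trivial [12], that is, if nothing can be reconstructed from arbitrarily distant sites.

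**Theorem 3.3 (Reconstruction):** For any $S\subset\{1,\dots,k\}$, there are an infinite graph of bounded degree and $\beta_1<\dots<\beta_k$ in $\mathcal J$ such that the free state at $\beta_j$ is extremal if and only if $j\in S$.

The last theorem limits how far marginal entropy can rise. By Theorem 3.2, no multiplicative bound holds for conditional entropy when $q\ge3$.

**Theorem 3.4 (Upper bound):** For any $q\ge2$, any finite graph, any set of sites $U$, and $0\preceq\theta\preceq\theta'$,
$$H(X_U;\theta')\le\lceil\log_2q\rceil\,H(X_U;\theta).$$

## IV. Failure of Monotonicity

In this section and the next, $q\ge3$. Given an observed subfield $Y$, a *replica* of $X$ is a conditionally independent sample from the law of $X$ given $Y$. We first find two sites that agree more often across replicas than within one.

**Lemma 4.1:** There is a Potts field on six sites $b_1,b_2,b_3,u_1,u_2,u_3$ with the following property. If $Y=(X_{b_1},X_{b_2},X_{b_3})$ and $X'$ is a replica, then
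$$P(X_{u_1}=X'_{u_3})>P(X_{u_1}=X_{u_3}).$$

*Proof:* Read indices modulo 3. Join $u_i$ to $b_i$ and to $b_{i+1}$ with coupling $\log K$. Add the edges $u_1u_2$ and $u_2u_3$, each with a small weight $w$. Let $\mathbf e_c\in\mathbb R^q$ be the unit vector of color $c$.

When $w=0$, the sites $u_i$ are independent given $Y=y$. Call their laws $\pi_i$, and put $C_i=\operatorname{diag}(\pi_i)-\pi_i\pi_i^T$. The probability of $y$ is proportional to $z_1z_2z_3$, where $z_i$ normalizes $\pi_i$. As $K\to\infty$:

- If $y_i=y_{i+1}$, then $z_i=K^2+q-1$ and $z_iC_i=O(1)$.
- If $y_i\ne y_{i+1}$, then $z_i=2K+q-2$ and $z_iC_i=\frac K2\mathbf d_i\mathbf d_i^T+O(1)$, where $\mathbf d_i=\mathbf e_{y_i}-\mathbf e_{y_{i+1}}$.

If the three observed colors are distinct, then $\mathbf d_1^T\mathbf d_2=\mathbf d_2^T\mathbf d_3=\mathbf d_3^T\mathbf d_1=-1$. Therefore
$$\sum_yz_1z_2z_3\operatorname{tr}(C_1C_2C_3)=-\frac{q(q-1)(q-2)}8K^3+O(K^2).\tag{4}$$
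Fix $K$ large enough that (4) is negative.

Now let $w>0$. Given $Y=y$ and $X_{u_2}=c$, the sites $u_1$ and $u_3$ are independent, with laws $\pi_i+wC_i\mathbf e_c+O(w^2)$. So given $Y=y$, the cross-covariance matrix of $\mathbf e_{X_{u_1}}$ and $\mathbf e_{X_{u_3}}$ is $w^2C_1C_2C_3+O(w^3)$. Its trace equals
$$P(X_{u_1}=X_{u_3}\mid y)-P(X_{u_1}=X'_{u_3}\mid y).$$
The law of $Y$ changes by $O(w)$. By (4), the average of this trace is negative for small $w$. ∎

We call this field the *seed*. For $c\ne c'$, set
$$\gamma=P(X_{u_1}=X_{u_3}=c),\qquad\bar\gamma=P(X_{u_1}=c,\ X_{u_3}=c').$$
Define $\alpha$ and $\bar\alpha$ in the same way with $X'_{u_3}$ in place of $X_{u_3}$. We have $\gamma+(q-1)\bar\gamma=\alpha+(q-1)\bar\alpha=1/q$ and $\gamma\ge1/q^2$. The lemma then gives
$$\bar\alpha<\bar\gamma\le\gamma<\alpha.$$

A *block* consists of $N$ independent seeds. Let $L$ be its set of copies of $u_1$, and $R$ its set of copies of $u_3$. Define the $q\times q$ matrices
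$$T_s(c,c')=P(X_L\equiv c,\ X_R\equiv c'),\qquad T_d(c,c')=P(X_L\equiv c,\ X'_R\equiv c').$$
The subscripts stand for the same replica and different replicas. Let $\Pi$ be the orthogonal projection of $\mathbb R^q$ onto the vectors with zero sum. Both matrices commute with $\Pi$, and on its range they act as the scalars
$$\lambda_s=\gamma^N-\bar\gamma^N\in[0,\gamma^N],\qquad\lambda_d=\alpha^N-\bar\alpha^N\sim\alpha^N.\tag{5}$$
Thus $\lambda_d$ is exponentially larger than $\lambda_s$.

**Theorem 4.2:**

(a) There is a hyperedge field in which the entropy of a subfield has a positive derivative with respect to the weight of an ordinary edge.

(b) There is a hyperedge field, with a site $a$ and a set $B\not\ni a$, in which $\eta(X_a;X_B)$ has a negative derivative with respect to the weight of an ordinary edge.

*Proof:* Both parts use a chain of three links with ends $(L_j,R_j)$, $j=1,2,3$. In (a) every link is a block. In (b) the first and third links are blocks, and the middle link is a single unobserved site $a$, with $L_2=R_2=\{a\}$. Let $B$ be the set of observed sites of all the seeds, and let $Y=X_B$.

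Add two unobserved sites $o,o'$, and put $R_0=\{o\}$ and $L_4=\{o'\}$. Let $P_0$ be the law under which the seeds are independent and the extra sites are independent and uniform. For $j=0,1,2,3$, add the hyperedge $R_j\cup L_{j+1}$, with indicator $\delta_j$ and weight $w_j$.

We differentiate with respect to the weight of the edge $oo'$, at weight zero. Put $\zeta=\mathbf 1[X_o=X_{o'}]-1/q$. Then the derivative of $P(A)$ is $\operatorname{cov}(\zeta,\mathbf 1_A)$ for every event $A$. It follows that the derivatives of $-H(Y)$ in (a) and of $\eta(X_a;Y)$ in (b) both have the form $\operatorname{cov}(\zeta,\Psi)$, where
$$\text{(a)}\ \ \Psi=\log p(Y),\qquad\text{(b)}\ \ \Psi=2\rho(X_a)-\frac1q\sum_c\rho(c)^2,$$
and $\rho(c)=qP(X_a=c\mid Y)-1$. In each case we must make this covariance negative.

*Reduction to one coefficient.* Up to a positive factor, the covariance equals
$$\mathbb E_0\Big[\zeta\,(\Psi-\mathbb E\Psi)\prod_{j=0}^3(1+w_j\delta_j)\Big].$$
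Terms without $\delta_0$ vanish on averaging over $X_o$. Terms without $\delta_3$ vanish on averaging over $X_{o'}$. Divide by $w_0w_3$ and let $w_0,w_3\to0$. The limit is
$$F(w_1,w_2)=\mathbb E_0\big[\zeta\delta_0\delta_3(1+w_1\delta_1)(1+w_2\delta_2)(\Psi-\mathbb E\Psi)\big],$$
where $\Psi$ and $\mathbb E\Psi$ are now computed at $w_0=w_3=0$.

Suppose $w_1=0$, and apply a uniformly random color permutation to $o$ and the first link together. This preserves $P_0$ and every factor except $\zeta$, and it averages $\zeta$ to zero. Hence $F(0,w_2)=0$, and likewise $F(w_1,0)=0$. Since $F$ is analytic near the origin, $F=w_1w_2(s+o(1))$ for some constant $s$.

The same argument shows that $\zeta\delta_0\delta_3$, $\zeta\delta_0\delta_1\delta_3$ and $\zeta\delta_0\delta_2\delta_3$ have mean zero under $P_0$. Let $\Psi_0,\Psi_1,\Psi_2,\Psi_{12}$ be the coefficients of $1,w_1,w_2,w_1w_2$ in $\Psi$. Then
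$$s=\mathbb E_0\Big[\zeta\delta_0\delta_3\big(\delta_1\delta_2(\Psi_0-\mathbb E_0\Psi_0)+\delta_2\Psi_1+\delta_1\Psi_2+\Psi_{12}\big)\Big].\tag{6}$$
It suffices to show that $s<0$ for large $N$. We then fix $N$, choose $w_1,w_2$ small, and finally choose $w_0,w_3$ small.

*Part (a).* Up to a nonrandom term, which does not affect (6),
$$\Psi=\log P_0(Y)+\log\mathbb E_0[(1+w_1\delta_1)(1+w_2\delta_2)\mid Y].$$
So $\Psi_0=\log P_0(Y)$ and $\Psi_j=\mathbb E_0[\delta_j\mid Y]$ for $j=1,2$, while
$$\Psi_{12}=\mathbb E_0[\delta_1\delta_2\mid Y]-\Psi_1\Psi_2.$$
We have $|\Psi_0|=O(N)$ uniformly, and every entry of $T_s$ is at most $\gamma^N$. The first term of (6) is therefore $O(N\gamma^{3N})$.

For the other terms, let $X^1=X$ and take two further replicas $X^2,X^3$ under $P_0$. Write $\delta_j^r=\delta_j(X^r)$. For $r_0=r_3=1$, summing over the colors of the four hyperedges gives
$$\mathbb E_0\Big[\zeta\prod_{j=0}^3\delta_j^{r_j}\Big]=q^{-2}\operatorname{tr}(\Pi\,T_1T_2T_3),$$
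where $T_j=T_s$ if $r_{j-1}=r_j$, and $T_j=T_d$ otherwise.

In (6), the patterns $(r_1,r_2)=(2,1),(1,2),(2,2)$ occur with a plus sign, and $(2,3)$ occurs with a minus sign. Thus
$$s=\frac{q-1}{q^2}\big(3\lambda_d^2\lambda_s-\lambda_d^3\big)+O(N\gamma^{3N}).$$
By (5), this is negative for large $N$.

*Part (b).* Let $f(c)=P_0(X_{R_1}\equiv c\mid Y)$ and $h(c)=P_0(X_{L_3}\equiv c\mid Y)$. The posterior of $X_a$ is proportional to $(1+w_1f(c))(1+w_2h(c))$. So to first order, $\rho=w_1\Pi f+w_2\Pi h$. It follows that
$$\Psi_0=0,\qquad\Psi_1=2(\Pi f)(X_a),\qquad\Psi_2=2(\Pi h)(X_a),$$
$$\Psi_{12}=2\rho_{12}(X_a)-\tfrac2q\,f^T\Pi h,$$
where $\rho_{12}$ is a function of $Y$ whose entries sum to zero. The term with $\rho_{12}$ contributes nothing to (6), because under $P_0$ the color $X_a$ is uniform and independent of all other sites. Summing over colors as before,
$$s=\frac2{q^3}\operatorname{tr}\big(\Pi\,(T_dT_s+T_sT_d-T_dT_d)\big)=\frac{2(q-1)}{q^3}\lambda_d(2\lambda_s-\lambda_d).$$
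This too is negative for large $N$. ∎

## V. Realization and Amplification: proofs of Theorems 3.1–3.3

### A. From hyperedges to homogeneous graphs

A *schedule* is a sequence of hyperedge fields on one set $V$, with weights $w^1\preceq\dots\preceq w^k$ that differ only on ordinary edges. Its members are called *stages*.

**Lemma 5.1 (Realization):** Given a schedule and $\varepsilon>0$, there are a finite simple connected graph containing $V$ and $\beta_1<\dots<\beta_k$ in $\mathcal J$ with the following property. For each $j$, the law of $X_V$ in the homogeneous field at $\beta_j$ is within total variation distance $\varepsilon$ of stage $j$.

*Proof:* It is enough to approximate each factor of the distribution, up to a constant multiple, by a Potts network whose internal sites are summed out.

*Step 1: removing hyperedges.* We follow the idea of [9]. For a probability vector $\nu$ on $[q]$, put $\Lambda_b(\nu)=H(\nu)+\frac b2\|\nu\|^2$. Let
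$$b_*=\frac{2(q-1)}{q-2}\log(q-1).$$
Ellis and Wang [13] show that for $q\ge3$, the function $\Lambda_{b_*}$ has exactly $q+1$ maximizers. One is the uniform vector $\nu^0$. The others are the vectors $\nu^c$, $c\in[q]$, with mass $1-1/q$ on $c$ and mass $1/(q(q-1))$ on every other color.

Note that $\Lambda_b=\Lambda_{b_*}+\frac12(b-b_*)\|\nu\|^2$. So for $b<b_*$ the only maximizer is $\nu^0$, and for $b>b_*$ every maximizer has norm at least $\|\nu^1\|$.

Take a clique on $n$ new sites with couplings $b/n$, and let $\hat\nu$ be its empirical color distribution. By Stirling's formula, $P(\hat\nu=\nu)\propto\exp\{n\Lambda_b(\nu)+O(\log n)\}$. Fix $r$ strictly between $\|\nu^0\|$ and $\|\nu^1\|$. Then $P(\|\hat\nu\|>r)$ tends to 0 for $b<b_*$ and to 1 for $b>b_*$.

By the intermediate value theorem, for any $\pi\in(0,1)$ there are $b_n\to b_*$ at which this probability equals $\pi$ for all large $n$. Along this sequence, $\hat\nu$ concentrates on the maximizers of $\Lambda_{b_*}$. By color symmetry, its limit law has mass $1-\pi$ at $\nu^0$ and mass $\pi/q$ at each $\nu^c$.

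Now let $e$ be a hyperedge with $|e|\ge3$ and $w_e>0$. Join each site of $e$ to every clique site with coupling $t/n$. Summing out the clique gives a factor proportional to $\mathbb E\exp\{t\sum_{i\in e}\hat\nu(x_i)\}$, where the expectation refers to the isolated clique. For each $t$ we can choose $\pi$ so that the limit as $n\to\infty$ is proportional to
$$1+w_e\sum_c\exp\Big\{-t\,\frac{q-2}{q-1}\,\#\{i\in e:x_i\ne c\}\Big\}.$$
As $t\to\infty$, this tends to $1+w_e\delta_e(x)$.

We use the same network for $e$ at every stage. This reduces the lemma to the case of Potts couplings $\theta^1\preceq\dots\preceq\theta^k$ on a fixed set of sites.

*Step 2: equalizing the couplings.* We use the standard series and parallel reductions. A *bundle* consists of $m\ge1$ internally disjoint paths of length $\ell\ge2$ between two sites. At inverse temperature $\beta$, it acts as a single edge with coupling
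$$m\log\frac{1+(q-1)\tau(\beta)^\ell}{1-\tau(\beta)^\ell},\qquad\tau(\beta)=\frac{e^\beta-1}{e^\beta+q-1}.$$

For every pair of sites $e$, write $\theta_e^j=\sum_{i\le j}\Delta_e^i$ with $\Delta_e^i\ge0$. Fix $\beta_0\in\mathcal J$. Taking $\ell$ large, approximate each $\Delta_e^i$ by a bundle at $\beta_0$. These finitely many approximations persist on a neighborhood of $\beta_0$ in $\mathcal J$. In that neighborhood choose
$$\beta_1^*<\beta_1<\beta_2^*<\beta_2<\dots<\beta_k^*<\beta_k.$$

Put the bundle for $\Delta_e^i$ in series with a second bundle, consisting of $\lceil\tau(\beta_i^*)^{-\ell'}\rceil$ paths of length $\ell'$. As $\ell'\to\infty$, the coupling of the second bundle at $\beta_j$ tends to $0$ if $j<i$, and to $\infty$ if $j\ge i$. The coupling of the series combination tends accordingly to $0$ or to that of the first bundle.

Placing these $k$ combinations in parallel approximates $\theta_e^j$ at $\beta_j$, for every $j$ at once. The resulting graph is simple and connected. ∎

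*Proof of Theorem 3.1:* In the field of Theorem 4.2(a), raising one edge weight increases the subfield entropy by any sufficiently small amount we choose. For two observed sites joined by an edge, raising the weight decreases the entropy by any sufficiently small amount. Entropy adds over disjoint unions. So for each $j$, finitely many such pieces, raised between stages $j$ and $j+1$, change it by exactly $d_j$. Take the disjoint union over $j$, and apply Lemma 5.1 and the continuity of entropy. ∎

### B. Amplification

Consider a field with a root $a$ and a nonempty set $B\not\ni a$. Let $X_B^W$ be obtained by sending each color in $X_B$ through an independent copy of a symmetric channel $W$. The *gain* of the field is
$$g=\sup_{W:\ \eta(W)>0}\frac{\eta(X_a;X_B^W)}{\eta(W)}.$$
Taking $W$ to be noiseless shows that $\eta(X_a;X_B)\le(q-1)g$.

**Lemma 5.2:** The gain is a finite, upper semicontinuous function on the strictly positive, color-symmetric laws $P$ of $(X_a,X_B)$.

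*Proof:* Let $Q$ be the output law of $W$ under a uniform input. For $x\in[q]^B$, put
$$\ell_x(y)=\prod_{b\in B}\frac{W(y_b\mid x_b)}{Q(y_b)},\qquad D(c,x)=P(c,x)-\frac{P(x)}q.$$
Since $\sum_xD(c,x)=0$,
$$\eta(X_a;X_B^W)=q\sum_c\mathbb E_{Q^B}\frac{\big(\sum_xD(c,x)(\ell_x-1)\big)^2}{\sum_xP(x)\ell_x}.\tag{7}$$

Because $\sum_x\ell_x=q^{|B|}$, the denominator is at least $q^{|B|}\min_xP(x)$. By (2),
$$\mathbb E_{Q^B}(\ell_x-1)^2=(1+\eta(W))^{|B|}-1\le C\eta(W),$$
with $C$ depending only on $q$ and $|B|$. So with the denominator held fixed, the square root of (7) is a seminorm in $D$, bounded by $C_P\|D\|_1\sqrt{\eta(W)}$. This proves that $g$ is finite.

If $\tilde P\to P$, the denominator changes by a factor $1+o(1)$, uniformly in $W$ and $y$, and $D$ changes by $o(1)$. Hence $\sqrt{g(\tilde P)}\le(1+o(1))\big(\sqrt{g(P)}+o(1)\big)$. ∎

Let $W_\delta$ be the channel that keeps a color with probability $1-\delta$, and otherwise replaces it by a uniformly chosen different color.

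**Proposition 5.3 (Amplification):** There is $\delta\in(0,\frac12)$ such that for every $\varepsilon'\in(0,1)$, some two-stage schedule with a root $a$ and a set $B\not\ni a$ has the following properties.

- At the first (*weak*) stage, $X_a$ can be estimated from $X_B^{W_\delta}$ with error probability less than $\varepsilon'$.
- At the second (*strong*) stage, the gain is less than $\varepsilon'$.

*Proof:* Theorem 4.2(b) gives a two-stage schedule along which $\eta(X_a;X_B)$ strictly decreases. Let $\eta_2$ be its value at the strong stage, and $g_2$ the gain there. By continuity, we can choose $\delta$ so small that $\eta_1:=\eta(X_a;X_B^{W_\delta})$, computed at the weak stage, exceeds $\eta_2$.

Take $n$ independent copies and a new root $a'$. Add one hyperedge of weight 1 that contains $a'$ and the $n$ old roots.

Fix a stage and a symmetric channel $W$, and let $\eta$ be the value of $\eta(X_a;X_B^W)$ in one copy. Before the hyperedge is added, let $m_i$ be the posterior of the $i$th root. Put $A_c=\prod_im_i(c)$ and $\bar A=\frac1q\sum_cA_c$.

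After the hyperedge is added, the pair consisting of $X_{a'}=c$ and the observations has density $(1+A_c)/(q+q^{1-n})$ with respect to the old law of the observations. The $\chi^2$-information about $X_{a'}$ is therefore
$$\eta'=\frac q{q+q^{1-n}}\ \mathbb E\,\frac{\sum_c(A_c-\bar A)^2}{q+q\bar A},$$
with the expectation taken under the old law. Both denominators lie in $[q,q+1]$. By (2),
$$\mathbb E\sum_c(A_c-\bar A)^2=(q-1)q^{-2n}\phi_n(\eta),\qquad\phi_n(\eta)=(1+\eta)^n-\Big(1-\frac\eta{q-1}\Big)^n.$$
With $\kappa=(q-1)q^{-2n-1}$, it follows that
$$\tfrac12\kappa\,\phi_n(\eta)\le\eta'\le\kappa\,\phi_n(\eta).$$

At the strong stage, $\eta\le\min\{\eta_2,\ g_2\eta(W)\}$. Also $\phi_n(\eta)\le2n\eta(1+\eta)^n$. So the new gain satisfies
$$g'\le2n\kappa g_2(1+\eta_2)^n.$$
At the weak stage with $W=W_\delta$, the new information satisfies
$$\eta_1'\ge\tfrac12\kappa\big((1+\eta_1)^n-1\big).$$
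Since $\eta_1>\eta_2$, the ratio $g'/\eta_1'$ tends to $0$ as $n\to\infty$.

Finally, glue $M$ copies of this field at $a'$, where $M$ is the least integer exceeding $2q\log(q/\varepsilon')/\eta_1'$. By (3), the error probability at the weak stage is less than $\varepsilon'$. By (1), the gain at the strong stage is at most $qMg'$. The product $M\eta_1'$ is bounded independently of $n$, so this gain is less than $\varepsilon'$ for large $n$. ∎

### C. Prescribed information

*Proof of Theorem 3.2:* Take $k$ copies of the construction in Proposition 5.3, with roots $a_i$ and observed sets $B_i$. Add a new site $a$, and put $B=\bigcup_iB_i$. Given $\theta_1,\dots,\theta_k\ge0$, define stage $j$ as follows.

- Copy $i$ is strong if $i<j$, and weak if $i\ge j$.
- The edge $aa_i$ has coupling $\theta_i$ if $i\le j$, and coupling $0$ if $i>j$.

This is a schedule. By gluing, the subfields $X_{B_i}$ are conditionally independent given $X_a$. So at stage $j$,
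$$I(X_a;X_{B_j})\le I(X_a;X_B)\le\sum_iI(X_a;X_{B_i}).$$
The terms with $i>j$ vanish. By data processing, each term with $i<j$ is at most $(q-1)\varepsilon'$. For the remaining term,
$$0\le I(X_a;X_{a_j})-I(X_a;X_{B_j})\le H(X_{a_j}\mid X_{B_j}),$$
and Fano's inequality shows that the right side tends to $0$ with $\varepsilon'$.

As $\theta_j$ ranges over $[0,\infty)$, the information $I(X_a;X_{a_j})$ ranges over $[0,\log q)$. Choose each $\theta_j$ so that it approximates $I_j$. Then take $\varepsilon'$ small and apply Lemma 5.1. ∎

### D. Infinite volume

*Proof of Theorem 3.3:* Use the schedule just constructed, with $\varepsilon'<\min\{\delta/2,\,1/(qk)\}$. For $j\in S$, set $\theta_j=0$. For $j\notin S$, choose $\theta_j$ so large that $P(X_a\ne X_{a_j})<\delta/2$ at stage $j$. Then stage $j$ has the following properties.

(i) If $j\in S$, the gain is at most $qk\varepsilon'<1$, by (1) and data processing.

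(ii) If $j\notin S$, then $X_a$ can be estimated from $X_B^{W_\delta}$ with error probability less than $\delta$.

Both properties survive small changes in the law of $(X_a,X_B)$, the first by Lemma 5.2. So Lemma 5.1 gives a finite graph $G$ whose homogeneous field has them at $\beta_1<\dots<\beta_k$.

Let $G_0$ be a single root $a$, and put $B^{(0)}=\{a\}$. Form $G_{n+1}$ by gluing a fresh copy of $G$, at its root, to each site of $B^{(n)}$. Let $B^{(n+1)}$ be the union of the new copies of $B$. In $G_\infty=\bigcup_nG_n$ every site lies in at most two copies of $G$, so the degrees are bounded. By gluing, the Potts fields on the graphs $G_n$ are consistent. They are therefore the marginals of the free state.

Let $W^{(n)}$ be the symmetric channel from $X_a$ to $X_{B^{(n)}}$. The channel $W^{(n+1)}$ consists of one copy of $G$, followed by an independent copy of $W^{(n)}$ at each site of $B$.

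Suppose $j\in S$. By (i), $\eta(W^{(n)})\to0$. For $m<n$, the Markov property and the usual bound for a memoryless channel give
$$I(X_{G_m};X_{G_\infty\setminus G_n})\le I(X_{B^{(m)}};X_{B^{(n)}})\le|B^{(m)}|\,\eta(W^{(n-m)}).$$
The right side tends to $0$ as $n\to\infty$. So the tail $\sigma$-field is independent of every $X_{G_m}$, and hence is trivial.

Suppose $j\notin S$. We claim that for every $n$, the channel $W_\delta$ can be simulated by processing the output of $W^{(n)}$. This is clear for $n=0$. If it holds for $n$, then the output of $W^{(n+1)}$ lets us simulate $X_B^{W_\delta}$ in the top copy of $G$. Apply the maximum a posteriori estimator, with ties broken uniformly. By symmetry and (ii), the resulting channel is $W_{\delta'}$ for some $\delta'<\delta$. Adding noise turns it into $W_\delta$, which proves the claim.

It follows that $\eta(X_a;X_{G_\infty\setminus G_n})\ge\eta(W_\delta)>0$ for all $n$. By backward martingale convergence, $X_a$ is not independent of the tail $\sigma$-field. So the free state is not extremal. ∎

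## VI. Upper Bound: proof of Theorem 3.4

Let $\varphi:[q]\to\{0,1\}$ equal 1 on exactly $r$ colors, where $0<r<q$, and put $Z_i=\varphi(X_i)$. We first show that
$$H(Z_U;\theta')\le H(Z_U;\theta).\tag{8}$$

Recall that $F$ is *supermodular* if $F(z\vee z')+F(z\wedge z')\ge F(z)+F(z')$. Up to an affine function of $z$,
$$\log P_\theta(Z=z)=\Phi_r\big((\theta_{ij}z_iz_j)\big)+\Phi_{q-r}\big((\theta_{ij}(1-z_i)(1-z_j))\big).$$
The first and second derivatives of $\Phi_r$ and $\Phi_{q-r}$ are nonnegative. So the right side has nonnegative mixed partial derivatives on $[0,1]^V$, and is supermodular. Marginals of a log-supermodular distribution are log-supermodular [14]. Hence $F(z)=\log P_\theta(Z_U=z_U)$ is supermodular.

Given the random-cluster configuration $\omega$, the field $Z$ assigns an independent Bernoulli$(r/q)$ value to each component. Fix the values on all but two components, and write $F_{st}$ for the value of $F$ when those two take the values $s$ and $t$. Merging the two components changes the conditional mean of $F$ by
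$$\frac rq\Big(1-\frac rq\Big)\big(F_{11}+F_{00}-F_{10}-F_{01}\big)\ge0.$$
Thus $\mathbb E[F\mid\omega]$ increases with $\omega$, and so $\mathbb E_{\theta'}F\ge\mathbb E_\theta F$. Since entropy is at most cross entropy,
$$H(Z_U;\theta')\le-\mathbb E_{\theta'}F\le-\mathbb E_\theta F=H(Z_U;\theta).$$
This proves (8).

Now label the colors by binary words of length $\lceil\log_2q\rceil$, and let $Z^1,Z^2,\dots$ be the bit planes of $X$. By (8),
$$H(X_U;\theta')\le\sum_lH(Z^l_U;\theta')\le\sum_lH(Z^l_U;\theta)\le\lceil\log_2q\rceil\,H(X_U;\theta).\qquad∎$$

## VII. Example

For $q=3$ the sum (4) has a closed form. Put $\mu=3K/(2K+1)$ and $\nu=3K^2/(K^2+2)$. The matrices $z_iC_i$ act on the plane of zero-sum vectors.

- If $y_i\ne y_{i+1}$, the eigenvalue is $K$ along $\mathbf d_i$ and $\mu$ in the perpendicular direction.
- If $y_i=y_{i+1}=c$, the eigenvalue is $\nu$ along $\Pi\mathbf e_c$ and $1$ in the perpendicular direction.

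Grouping the observations by whether they show three, two or one colors, the sum is
$$\tfrac34(K+\mu)(10K\mu-K^2-\mu^2)+\tfrac92\big[(1+3\nu)K^2+(3+\nu)\mu^2\big]+3(1+\nu^3).$$
At $K=100$ the three terms are approximately $-6.48\times10^5$, $4.50\times10^5$ and $84$. So a hexagon with couplings $\log100$, together with two sufficiently weak chords, is a seed.

In this seed, observations with three colors have probability about $1.6\times10^{-5}$. They still determine the sign, because every other observation nearly freezes at least one hidden site.

## VIII. Discussion

Positive correlation makes the entropy of a whole field monotone, but it does not do so for subfields. Within the Potts family, marginal entropy is monotone on all graphs only for two colors. From three colors on, the information about a single site can follow any finite pattern under cooling, and so can the extremality of the free state. The hypothesis $q\ge3$ is used twice: for the three distinct colors in Lemma 4.1, and for the first-order transition in Lemma 5.1.

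The graphs we construct are very large, and the inverse temperatures $\beta_j$ are close together. We do not know whether monotonicity fails for the homogeneous model on $\mathbb Z^2$. We also do not know the best constant in Theorem 3.4. For each $q\ge3$, our results place it in the interval $(1,\lceil\log_2q\rceil]$.
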